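\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Gam}{Gam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Thompson Sampling with Normal-Gamma Priors beyond Gaussian Noise:
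Exact Regret Exponents and Adversarial Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Thompson sampling with normal-gamma priors on finitely many independent arms when the noise is not the stationary Gaussian noise that the algorithm assumes. For arbitrary reward distributions of finite variance we determine the exact growth exponent of the expected regret. A dichotomy follows. If the noise of the best arm satisfies an explicit density inequality, then the regret is logarithmic with the optimal Gaussian constant. Otherwise it is polynomial for all small gaps. Every Gaussian scale mixture satisfies the inequality, heavy-tailed or not. Uniform and exponential noise violate it, and Bernoulli rewards give regret $T^{1-o(1)}$. The Gaussian constant is retained when an adaptive adversary chooses the noise level in every round. Under a total variance budget $V$, unknown to the learner, we also prove a regret bound of order $\sqrt{KV}+K$ up to logarithmic factors.
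\end{abstract}

\section{Introduction}
A learner repeatedly picks one of $K$ actions and receives a noisy reward whose mean depends on the action. Its \emph{regret} after $T$ rounds is the expected loss relative to always picking the best action. The amount of exploration needed to keep the regret small depends on the size of the noise, which is seldom known in advance.

\emph{Thompson sampling} (TS) has a standard answer to this difficulty. One places a normal-gamma prior on the mean and the precision of each arm and acts greedily on a draw from the posterior. \citet{LL} study this algorithm for linear bandits with independent arms. Their motivation is misspecification: a sampler with a fixed variance is almost always wrong about the noise, and in their experiments it pays for this. However, the normal-gamma model is almost always wrong as well. Rewards may be skewed, discrete or heavy-tailed, and their variance may change over time. This leads to the question of which kinds of misspecification are cured by learning the variance.

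Our main contribution is an exact answer. For arbitrary reward distributions of finite variance, the regret of normal-gamma TS is $T^{1-\rho+o(1)}$. The number $\rho\in[0,1]$ is given by a formula in the law of the best arm and the second-best mean, and it does not depend on the hyperparameters. Moreover, the regret is logarithmic for all gaps if and only if the noise $\eta$ of the best arm has the following property:
\begin{quote}
\emph{After any independent centered Gaussian noise is added to $\eta$, its density at each point $-r<0$ is at most $1/(r\sqrt{2\pi e})$, the largest value that a centered normal density takes there.}
\end{quote}
In that case the leading constant is the same as for Gaussian rewards with the same variances. Thus Laplace and Student noise are harmless, whereas uniform noise is not, and Bernoulli rewards cause almost linear regret.

The property is preserved by scaling and mixing. This lets us go beyond independent rewards: the Gaussian constant remains an upper bound when an adversary, who sees the whole history and the current action, sets the noise level in each round. No change to the algorithm is needed.

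\subsection{Related Work}
For Gaussian arms with unknown variances, \citet{BK} showed that a policy with subpolynomial regret on all instances plays an arm with gap $\Delta$ and variance $v$ at least $(2-o(1))\log T/\log(1+\Delta^2/v)$ times in expectation. The bound is attained by TS with suitable improper priors \citep{HT}, by TS with a truncated variance estimate \citep{LCS}, and by the policies of \citet{CHK} and \citet{Chan}. Normal-gamma priors are analyzed by \citet{ZT}, \citet{LL} and \citet{SK}; the last paper also reports good empirical performance on Bernoulli and beta rewards. All of these guarantees assume stationary Gaussian noise. In contrast, we allow any noise of finite variance, as well as noise that reacts to the learner.

The closest work is by \citet{FG}. They describe the regret tails of upper confidence bound policies designed for one-parameter exponential families, and show that a slightly understated variance already causes polynomial regret. Their exponent is an infimum of a ratio of two rate functions, and formula \eqref{eq:dual} below has the same form. See also \citet{PA} for regret tails in nonparametric models and \citet{FG2} for the almost sure behavior of misspecified fixed-variance TS. In our setting the variance is learned, so the relevant deviations are self-normalized and range over a non-compact set. The conclusion is also different, since the algorithm turns out to be robust on an infinite-dimensional class of noise laws. No policy has logarithmic regret for all laws of finite variance \citep{ANKJ}, so some restriction is unavoidable.

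Bounds in terms of the total variance are known for linear bandits with bounded noise, through algorithms designed for that purpose \citep{Zhao}. Our bound of this type is for independent arms only, but it holds for plain posterior sampling and needs no known bound on the noise.

Several of our tools have earlier sources. The conservativeness of the $t$-test for non-identically distributed data was studied by \citet{Efron} and, for independent Gaussian scale mixtures, by \citet{BS}. Likelihood ratios with expectation at most one under every centered normal law, as in \eqref{eq:L}, appear in the theory of e-values \citep{Grun}. The truncation in Lemma~\ref{lem:moderate} follows \citet{Shao}, and the threshold decomposition of the regret is due to \citet{AG}.

\subsection{Organization}
Section~\ref{sec:problem} defines the model, the algorithm and the density condition. Section~\ref{sec:main} states the results and the lemma behind the upper bounds. Section~\ref{sec:ts} collects properties of the posterior, and Section~\ref{sec:bounds} bounds their distribution under the true noise. The theorems are proved in Section~\ref{sec:regret}, and Section~\ref{sec:disc} discusses what remains open.

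\section{Problem Formulation}\label{sec:problem}
\subsection{Stochastic Linear Bandits}
As in \citet{LL}, each of $K\ge2$ arms has a fixed context $a_k\in\mathbb{R}^d\setminus\{0\}$ and its own unknown parameter $\theta_k$. We put $\mu_k\coloneqq a_k^{\mathsf T}\theta_k$, label the arms so that $\mu_1\ge\mu_2\ge\dots\ge\mu_K$, and write $\Delta_k\coloneqq\mu_1-\mu_k$. Playing $A_t$ in round $t$ yields
\[
X_t=\mu_{A_t}+\eta_t .
\]
If $n_k(t)$ is the number of plays of arm $k$ in the first $t$ rounds, then
\[
\Regret(T,\theta)\coloneqq\sum_k\Delta_k\,\E[n_k(T)].
\]
All expectations are taken with $\theta$ fixed.

Let $\cF_{t-1}$ describe everything that happened before round $t$. Let $\cG_t$, with $\cF_{t-1}\subset\cG_t\subset\cF_t$, contain in addition the learner's draws in round $t$ and any choice that the environment makes before $\eta_t$ is generated. We always assume $\E[\eta_t\mid\cG_t]=0$. The \emph{conditional law} of $\eta_t$ or $X_t$ means its law given $\cG_t$. It may be selected by an adversary.

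\begin{definition}
An environment is \emph{dominated} by a random variable $\xi\ge0$ with $\bar v\coloneqq\E\xi^2\in(0,\infty)$ if $\Pr(|\eta_t|>x\mid\cG_t)\le\Pr(\xi>x)$ for all $t$ and $x$. It is \emph{iid} if each play of arm $k$ gives an independent draw from a fixed law $F_k$ with finite variance $v_k$.
\end{definition}
Every iid environment is dominated by some $\xi$.

\subsection{Thompson Sampling}
A multivariate normal-gamma prior on $(\theta_k,\tau_k)$ induces a prior of the form $\tau_k\sim\Gam(\alpha,\beta)$, $\mu_k\mid\tau_k\sim\mathcal N(u_0,(\lambda\tau_k)^{-1})$, and only this induced prior affects the decisions. For an arm with observed rewards $x_1,\dots,x_n$ put
\[
\kappa_n\coloneqq n+\lambda,\qquad \nu_n\coloneqq n+2\alpha,\qquad
u_n\coloneqq\frac{\lambda u_0+\sum_ix_i}{\kappa_n},
\]
\begin{equation}\label{eq:S}
S_n(q)\coloneqq2\beta+\lambda(u_0-q)^2+\sum_{i=1}^n(x_i-q)^2=S_n(u_n)+\kappa_n(q-u_n)^2 .
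\end{equation}
The usual conjugate updates give the following algorithm.

\begin{algorithm}[H]
\caption{Normal-Gamma TS}\label{alg}
\begin{algorithmic}
\State Play each arm once
\For{$t=K+1,\dots,T$}
\For{each arm $k$, with its own data and $n=n_k(t-1)$}
\State Draw $\tilde\tau\sim\Gam(\nu_n/2,\,S_n(u_n)/2)$ and then $Q_k(t)\sim\mathcal N(u_n,(\kappa_n\tilde\tau)^{-1})$
\EndFor
\State Play $A_t\in\argmax_kQ_k(t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The hyperparameters may differ between arms. We require $\beta>0$ and either $\lambda,\alpha>0$ (a \emph{proper} prior) or $\lambda=\alpha=0$. The second choice with $\beta=1$ is the algorithm analyzed by \citet{LL}.

\subsection{The Envelope Condition}
Let $\varphi$ be the standard normal density and let $N$ be a standard normal variable independent of everything else. Among centered normal densities, the largest value at $-r$ is $\varphi(1)/r$.

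\begin{definition}
A centered random variable $\eta$, or its law, satisfies the \emph{envelope condition} if for all $r,s>0$ the density $f_s$ of $\eta+sN$ obeys $f_s(-r)\le\varphi(1)/r$.
\end{definition}

Equivalently, $\E L_{r,s}(\eta)\le1$ for all $r,s>0$, where
\begin{equation}\label{eq:L}
L_{r,s}(y)\coloneqq\frac rs\exp\left(\frac12-\frac{(y+r)^2}{2s^2}\right).
\end{equation}
The next quantity measures by how much the condition fails below a level $b$.

\begin{definition}
For $X\sim F$ and $b\in\mathbb R$, let
\[
\rho(F,b)\coloneqq\max\left\{\rho\in[0,1]:\ \E\left[L_{r,s}(X-b)^\rho\right]\le1\text{ for all }r,s>0\right\}.
\]
\end{definition}
Each expectation is convex and continuous in $\rho$, so the admissible values form the interval $[0,\rho(F,b)]$. If $F$ has mean $\mu$, then $\rho(F,\mu)=1$ says that $X-\mu$ satisfies the envelope condition. For $F$ of finite variance we show in Lemma~\ref{lem:dual} that
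\begin{equation}\label{eq:dual}
\rho(F,b)=\min\left\{1,\ \inf_G\frac{\KL(G\|F)}{\psi_b(G)}\right\},\qquad
\psi_b(G)\coloneqq\frac12\log\left(1+\frac{(b-m_G)^2}{v_G}\right).
\end{equation}
Here $G$ ranges over laws with mean $m_G<b$, variance $v_G<\infty$ and $\KL(G\|F)<\infty$, and $\psi_b(G)=\infty$ if $v_G=0$.

\section{Main Result}\label{sec:main}
Our first theorem covers every iid environment with a unique best arm.

\begin{thm}[Regret Exponent]\label{thm:exp}
Run Algorithm~\ref{alg} in an iid environment with $\mu_1>\mu_2$, and put $\rho\coloneqq\rho(F_1,\mu_2)$.
\begin{enumerate}[(i)]
\item There is a constant $C$ such that, as $T\to\infty$,
\[
T^{1-\rho-o(1)}\le\Regret(T,\theta)\le T^{1-\rho}(\log T)^C .
\]
\item If $\rho(F_1,b_1)=1$ for some $b_1\in(\mu_2,\mu_1]$, then for every $k\ge2$,
\begin{equation}\label{eq:const}
\lim_{T\to\infty}\frac{\E[n_k(T)]}{\log T}=\frac{2}{\log(1+\Delta_k^2/v_k)},
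\end{equation}
where the right side is read as $0$ if $v_k=0$.
\end{enumerate}
\end{thm}

\begin{coro}[Dichotomy]\label{cor}
Consider iid environments whose unique best arm has a given noise law. If this law satisfies the envelope condition, then \eqref{eq:const} holds in all of them. If it does not, then the regret grows polynomially in all of them in which $\Delta_2$ is small enough.
\end{coro}

Lemma~\ref{lem:examples} decides the condition in the common cases, with the following outcome.
\begin{center}
\begin{tabular}{ll}
\hline
Best arm & Regret\\
\hline
Gaussian scale mixture noise (Laplace, logistic, Student) & logarithmic, as in \eqref{eq:const}\\
Positive skewness (exponential, gamma, log-normal) & polynomial for small $\Delta_2$\\
Zero skewness, negative excess kurtosis (uniform) & polynomial for small $\Delta_2$\\
An atom below $\mu_2$ (Bernoulli, $0<\mu_2<\mu_1<1$) & $T^{1-o(1)}$\\
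\hline
\end{tabular}
\end{center}

The positive side of the dichotomy needs neither independence nor stationarity.

\begin{thm}[Adversarial Volatility]\label{thm:adv}
Fix the means, $\xi$, and $v_1,\dots,v_K>0$. Let $\mathfrak E$ be the class of environments dominated by $\xi$ in which the conditional variance of each play of arm $k$ is at most $v_k$, and the conditional noise law of each play of arm $1$ satisfies the envelope condition. Then for every $k$ with $\Delta_k>0$,
\[
\limsup_{T\to\infty}\ \sup_{\mathfrak E}\ \frac{\E[n_k(T)]}{\log T}\le\frac2{\log(1+\Delta_k^2/v_k)} .
\]
\end{thm}

For example, let $\eta_t=\sigma_t\zeta_t$, where the $\zeta_t$ are fresh draws from a Gaussian scale mixture of unit variance and the adversary picks $\sigma_t^2\le v_{A_t}$ after seeing $A_t$. By the lower bound of \citet{BK}, no policy with subpolynomial regret on all Gaussian instances has a smaller constant, even against stationary Gaussian noise.

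When the noise is conditionally Gaussian we also obtain a bound for every horizon, with no dependence on small gaps and no restriction on how the variance is spread over time.

\begin{thm}[Variance Budget]\label{thm:budget}
Let $\lambda=\alpha=0$, $\beta=1$ and $T\ge K$. Suppose that the conditional law of $\eta_t$ is $\mathcal N(0,\sigma_t^2)$, where $\sum_{t\le T}\sigma_t^2\le V$ almost surely. Then for an absolute constant $C$,
\[
\Regret(T,\theta)\le C\,(1+\Delta_K)\left(\sqrt{KV}+K\right)\log^6\bigl(3T(1+V)\bigr).
\]
\end{thm}

For a constant variance $\sigma^2$ the term $\sqrt{KV}$ is the minimax rate $\sigma\sqrt{KT}$ \citep[Chapter~15]{LS}. The bound can be integrated against any Bayesian prior. Under the normal-gamma environments of \citet{LL} with shape parameter $\alpha^*>1$, both $\Delta_K$ and $\max_k\tau_k^{-1/2}$ have a finite moment of order greater than two, so the Bayesian regret is $\mathcal O(\sqrt T\log^6T)$ for fixed $K$. That paper states a bound with a smaller logarithmic factor for $\alpha^*>5/2$. Its Main Lemma, however, bounds $\E[n_k(T)]$ uniformly in $T$, which is incompatible with \eqref{eq:const}, so we do not use it.

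\subsection{Statement of the Main Lemma}
The upper bounds depend on how long the best arm can remain underestimated. Put
\[
U(b)\coloneqq\#\Bigl\{K<t\le T:\ \max_kQ_k(t)\le b\Bigr\}.
\]

\begin{mainlemma}[Underestimation]
Let the environment be dominated, let $b_1\le\mu_1$ and let $\rho\in[0,1]$. Suppose that the conditional reward law $F$ of each play of arm $1$ satisfies $\rho(F,b_1)\ge\rho$.
\begin{enumerate}[(i)]
\item For each $b<b_1$ we have $\E U(b)\le CT^{1-\rho}$.
\item If $b_1<\mu_1$, then $\E U\bigl(b_1+(\log T)^{-3}\bigr)\le T^{1-\rho}(\log T)^C$ for large $T$.
\end{enumerate}
\end{mainlemma}

Here and below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the hyperparameters, the means, $\xi$, $\rho$ and the fixed thresholds, but not on $T$, on the sample size $n$, or on the adversary.

\section{Thompson Sampling with the Normal-Gamma Prior}\label{sec:ts}
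In this section we fix an arm with mean $\mu$ and data $x_i=\mu+\eta_i$, $i\le n$, where $n\ge1$. Let $Q$ be a posterior draw and define
\[
p_n(b)\coloneqq\Pr(Q>b\mid x_1,\dots,x_n),\qquad
Z_n(q)\coloneqq\frac{\nu_n}2\log\frac{S_n(q)}{S_n(u_n)},\qquad
Z_n^-(b)\coloneqq Z_n(b)\one\{u_n<b\}.
\]

\begin{lemma}\label{lem:tail}
Given the data, $\Pr(Z_n(Q)>z)\le e^{-z}$ for all $z\ge0$. Moreover, with $Z\coloneqq Z_n^-(b)$,
\[
e^{Z}\le\frac1{p_n(b)}\le e^Z\min\left\{8\sqrt{1+Z},\ \pi\sqrt{\nu_n}\right\}.
\]
\end{lemma}
\begin{proof}
Write $\nu=\nu_n\ge1$. The variable $Y=(Q-u_n)\sqrt{\kappa_n\nu/S_n(u_n)}$ has the Student density $c_\nu(1+y^2/\nu)^{-(\nu+1)/2}$, where $c_\nu\ge c_1=1/\pi$, and $Z_n(Q)=\frac\nu2\log(1+Y^2/\nu)$. A change of variables gives
\[
\Pr(Q>u_n,\ Z_n(Q)>z)=\int_z^\infty e^{-x}g(x)\,dx,\qquad
g(x)\coloneqq\frac{c_\nu}{\sqrt{\nu(1-e^{-2x/\nu})}} .
\]
As $g$ decreases and the integral equals $1/2$ at $z=0$, it is at most $e^{-z}/2$. The first claim follows by symmetry. From $g\ge1/(\pi\sqrt\nu)$ the integral is at least $e^{-z}/(\pi\sqrt\nu)$. From $g(x)\ge1/(\pi\sqrt{2x})$, integration over $[z,z+1]$ shows that it is at least $e^{-z}/(8\sqrt{1+z})$. This proves the second claim if $u_n<b$. Otherwise $Z=0$ and $p_n(b)\ge1/2$.
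\end{proof}

\begin{lemma}\label{lem:width}
Put $\Gamma_n\coloneqq\max\{|\sum_i\eta_i|,(\sum_i\eta_i^2)^{1/2}\}$. If $1\le z\le n/2$ and $Z_n(q)\le z$, then
\[
|q-\mu|\le C_0\sqrt z\,(1+\Gamma_n)/n .
\]
The constant $C_0\ge1$ is absolute when $\lambda=\alpha=0$ and $\beta=1$.
\end{lemma}
\begin{proof}
By \eqref{eq:S}, $\kappa_n(q-u_n)^2\le S_n(u_n)(e^{2z/\nu_n}-1)\le4zS_n(\mu)/n$. Now use $S_n(\mu)\le2\beta+\lambda(u_0-\mu)^2+\Gamma_n^2$ and $|u_n-\mu|\le(\lambda|u_0-\mu|+\Gamma_n)/n$.
\end{proof}

\section{Distributions and Bounds}\label{sec:bounds}
We first study the functions $L_{r,s}$, and then the distribution of $Z_n$ under the true noise.

\begin{lemma}\label{lem:dual}
Formula \eqref{eq:dual} holds for every $F$ of finite variance.
\end{lemma}
\begin{proof}
Let $G$ have mean $b-D$ and variance $v<\infty$, and put $\psi_b(G)\coloneqq0$ if $D\le0$. Then
\[
\sup_{s>0}\E_G\log L_{r,s}(X-b)=\sup_{s>0}\left[\log\frac rs+\frac12-\frac{v+(r-D)^2}{2s^2}\right]
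=-\frac12\log\frac{v+(r-D)^2}{r^2}.
\]
The infimum of the last fraction over $r>0$ is $1$ if $D\le0$. If $D>0$ it is $v/(v+D^2)$, attained at $r=(v+D^2)/D$. Hence $\psi_b(G)=\sup_{r,s}\E_G\log L_{r,s}(X-b)$.

For $\rho>0$ the Gibbs variational principle gives
\[
\log\E_F\left[L_{r,s}(X-b)^\rho\right]=\max_G\bigl\{\rho\,\E_G\log L_{r,s}(X-b)-\KL(G\|F)\bigr\}.
\]
The maximizer has a bounded density with respect to $F$, so it has finite variance and finite divergence. Therefore $\rho$ is admissible exactly when $\rho\psi_b(G)\le\KL(G\|F)$ for all $G$ with these two properties.
\end{proof}

\begin{lemma}\label{lem:examples}
\begin{enumerate}[(i)]
\item The envelope condition is preserved by multiplication with a nonnegative constant and by mixing. It holds for every mixture of centered normal laws.
\item It fails if $\E|\eta|^3<\infty$ and $\E\eta^3>0$. It also fails if $\E\eta^3=0$ and $\E\eta^4<3(\E\eta^2)^2$.
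\item If $F$ has finite variance and a mixture component $G$ of weight $w$ with $m_G<b$, then $\rho(F,b)\le\log(1/w)/\psi_b(G)$. In particular, $\rho(F,b)=0$ if $F$ has an atom below $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\eta$ is centered normal, possibly of variance zero, then so is $\eta+sN$, and the condition holds. The inequality $\E L_{r,s}(\eta)\le1$ is linear in the law, and $L_{r,s}(\sigma y)=L_{r/\sigma,s/\sigma}(y)$ for $\sigma>0$.

(ii) Normalize $\E\eta^2=1$ and take $r=\sqrt{1+s^2}$. We have $L_{r,s}(y)=(r/s)\varphi((r+y)/s)/\varphi(1)$ and $\E L_{r,s}(N)=1$. Let $j\in\{3,4\}$ be the first order at which the moments of $\eta$ and $N$ differ. Taylor's formula and dominated convergence give, as $s\to\infty$,
\[
\E L_{r,s}(\eta)=1+\frac{\varphi^{(j)}(1)}{j!\,\varphi(1)}\left(\E\eta^j-\E N^j\right)s^{-j}+o(s^{-j}).
\]
Since $\varphi^{(3)}(1)=2\varphi(1)$ and $\varphi^{(4)}(1)=-2\varphi(1)$, this exceeds $1$ for large $s$.

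(iii) Use $\KL(G\|F)\le\log(1/w)$ in \eqref{eq:dual}.
\end{proof}

The Laplace, logistic and Student laws are Gaussian scale mixtures \citep{AM}.

For the rest of the section, $x_i=\mu+\eta_i$ are the successive rewards of one arm. To make this sequence infinite we continue the game after round $T$ by playing the arms in rotation. The added rewards are further independent draws in an iid environment, and are noise-free otherwise. Because $L_{r,s}(y)\le1$ for $y\ge0$, this preserves all hypotheses of Section~\ref{sec:main}. The times of the plays are bounded stopping times of $(\cG_t)$. Thus the $\eta_i$ are martingale differences whose conditional laws inherit those hypotheses.

The next lemma is the key estimate. It replaces the nonlinear statistic $Z_n^-$ by a small family of supermartingales.

\begin{lemma}\label{lem:grid}
Let $\rho\in[0,1]$, and suppose that each $x_i$ has a conditional law $F$ with $\rho(F,b)\ge\rho$. Then for $z\ge1$ and $R\ge2$,
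\[
\E\left[e^{\rho Z_n^-(b)};\ Z_n^-(b)\le z,\ S_n(b)\le R\right]\le Cz^{3/2}e^{(2\alpha+1)z/\nu_n}\log(nR),
\]
where $C$ depends only on $\alpha,\beta,\lambda$.
\end{lemma}
\begin{proof}
Outcomes with $Z_n^-(b)\le1$ contribute at most $e$. For any other outcome in the event, put
\[
D\coloneqq b-u_n>0,\quad v\coloneqq\frac{S_n(u_n)}{\kappa_n},\quad
\psi\coloneqq\frac{Z_n(b)}{\nu_n}=\frac12\log\Bigl(1+\frac{D^2}v\Bigr),\quad r_*\coloneqq\frac{v+D^2}D .
\]
Completing the square in $1/r$ shows that
\[
\frac{S_n(b-r)}{\kappa_nr^2}=\frac{v+(r-D)^2}{r^2}=e^{-2\psi}\left(1+(e^{2\psi}-1)\Bigl(\frac{r_*}r-1\Bigr)^2\right).
\]
Let $\gamma\coloneqq z^{-1/2}e^{-z/\nu_n}$. Choose $r$ with $\log r\in\gamma\mathbb Z$ and $r_*\le r\le e^\gamma r_*$. Since $e^{2\psi}-1\le(2z/\nu_n)e^{2z/\nu_n}$, the last display is at most $e^{-2\psi}(1+2/n)$. Next choose $h\ge1$ with $\log h\in n^{-1/2}\mathbb Z$ and $\chi\coloneqq2\psi-\log h\in[0,n^{-1/2}]$, and set $s\coloneqq r/\sqrt h$. As $\sum_i(x_i-b+r)^2\le S_n(b-r)$,
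\[
\sum_{i=1}^n\log L_{r,s}(x_i-b)\ge\frac n2(2\psi-\chi+1)-\frac{\kappa_n}2e^{-\chi}\Bigl(1+\frac2n\Bigr)\ge n\psi-C,
\]
where we used $e^{-\chi}(1+2/n)\le1-\chi+5/(2n)$. Since $Z_n(b)=n\psi+2\alpha\psi$, we get
\begin{equation}\label{eq:dom}
e^{\rho Z_n(b)}\le Ce^{2\alpha z/\nu_n}\prod_{i=1}^nL_{r,s}(x_i-b)^\rho .
\end{equation}

It remains to count the possible pairs $(r,h)$. Since $0\le\log h\le2z/\nu_n$, there are at most $3z$ values of $h$. Since $r_*^2=S_n(b)/(\kappa_n(1-e^{-2\psi}))$ and $\psi\ge1/\nu_n$, we have $2\beta/\kappa_n\le r_*^2\le2\nu_nR$. So there are at most $C\gamma^{-1}\log(nR)$ values of $r$. For each fixed pair the product in \eqref{eq:dom} has expectation at most $1$, by successive conditioning. Summing over the pairs proves the lemma.
\end{proof}

The last two lemmas of this section hold in every dominated environment. Let $B_n(z,\eps)$ be the event that $Z_n(q)\le z$ for some $q$ with $|q-\mu|\ge\eps$, and let $\pi_n(\eps)$ be the posterior probability of $|Q-\mu|\ge\eps$. By Lemma~\ref{lem:tail},
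\begin{equation}\label{eq:offB}
\pi_n(\eps)\le e^{-z}\quad\text{outside }B_n(z,\eps).
\end{equation}

\begin{lemma}\label{lem:conc}
There is a finite function $\omega$ with $\omega(M)\to0$ as $M\to\infty$ such that, for $z\ge1$, $0<\eps\le1$ and $M\ge2C_0^2$,
\[
\sum_{n\ge Mz/\eps^2}\Pr(B_n(z,\eps))\le\omega(M)\frac z{\eps^2}.
\]
Moreover, $\sum_{n\ge1}\E\pi_n(\eps)\le C/\eps^2$.
\end{lemma}
\begin{proof}
Truncate at $x/2$. Apply Lemma~\ref{lem:freedman}(i) to $\pm\eta_i\one\{\pm\eta_i\le x/2\}$ with $y=x/2$, and Lemma~\ref{lem:freedman}(ii) to $\eta_i^2\one\{|\eta_i|\le x/2\}$ with $y=x^2/2$. This gives
\[
\Pr(\Gamma_n\ge x)\le n\Pr(\xi>x/2)+9e^2n^2\bar v^2/x^4 .
\]
Put $w\coloneqq C_0\sqrt z/\eps\ge1$ and $M'\coloneqq M/C_0^2\ge2$. If $n\ge M'w^2$, then $n\ge2z$ and $n\ge2w$, so by Lemma~\ref{lem:width} the event $B_n(z,\eps)$ implies $\Gamma_n\ge n/(2w)$. The sum in question is therefore at most
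\[
\sum_{n\ge M'w^2}\left(n\Pr\Bigl(\xi>\frac n{4w}\Bigr)+\frac{Cw^4}{n^2}\right)\le w^2\left(16\,\E[\xi^2;\xi>M'/4]+\frac C{M'}\right).
\]
This is the first claim. It implies $\sum_{n\ge1}\Pr(B_n(z,\eps))\le Cz/\eps^2$. By \eqref{eq:offB} we have $\pi_n(\eps)\le\sum_{z=1}^\infty e^{1-z}\one_{B_n(z,\eps)}$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:moderate}
Let $b=\mu-\eps$ with $\eps>0$, and put $z_0\coloneqq\max\{8,4\lambda,\alpha\}$. For $z_0\le z\le n/2$,
\[
\Pr(Z_n^-(b)\ge z)\le2\left(\frac{e\bar vz}{n\eps^2}\right)^{z/4}.
\]
\end{lemma}
\begin{proof}
Suppose $Z_n^-(b)\ge z$. Then $W\coloneqq\kappa_n(b-u_n)=\sum_i(b-x_i)+\lambda(b-u_0)$ is positive. Since $\nu_n\le2n$, \eqref{eq:S} gives
\begin{equation}\label{eq:W}
W^2/S_n(b)\ge\kappa_n(1-e^{-2z/\nu_n})\ge\kappa_nz/\nu_n\ge z/2 .
\end{equation}
Put $y\coloneqq2n\eps/z$ and $I\coloneqq\{i\le n:-\eta_i>y\}$. If both $|I|<z/4$ and $\sum_{i\notin I}(-\eta_i)<n\eps/2$, then $\sum_{i\notin I}(b-x_i)\le0$. The Cauchy--Schwarz inequality would then give $W^2\le(|I|+\lambda)S_n(b)<zS_n(b)/2$, contrary to \eqref{eq:W}. So one of the two inequalities fails. By Lemma~\ref{lem:freedman}, applied to $\one\{-\eta_i>y\}$ and to $-\eta_i\one\{-\eta_i\le y\}$, each fails with probability at most $(e\bar vz/(n\eps^2))^{z/4}$.
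\end{proof}

\section{Regret Analysis}\label{sec:regret}
We split the plays of a suboptimal arm according to whether its draw exceeds a threshold. Draws above the threshold give the logarithmic term and depend only on two moments. The other plays are counted by $U(b)$. We show that only one family of events can make $\E U(b)$ large, and control that family by Lemma~\ref{lem:grid}.

\subsection{Threshold Events}
Write $p_{k,n}(b)$ for $p_n(b)$ computed from the first $n$ rewards of arm $k$. Let $U_n(b)$ count the rounds in $U(b)$ with $n_1(t-1)=n$, and put
\[
O_k(b)\coloneqq\#\{K<t\le T:\ A_t=k,\ Q_k(t)>b\}.
\]
For every $b$ we have
\begin{equation}\label{eq:split}
n_k(T)\le1+O_k(b)+U(b).
\end{equation}
The following is a form of the argument of \citet{AG}.

\begin{lemma}\label{lem:AG}
Let $E$ be an event determined by the first $n$ rewards of arm $1$, let $m>0$, and put $p\coloneqq p_{1,n}(b)$. Then
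\[
\E[\min\{m,U_n(b)\};E]\le\E[\min\{m,(1-p)/p\};E].
\]
\end{lemma}
\begin{proof}
Given $\cF_{t-1}$ the draws are independent. On $\{n_1(t-1)=n\}$, let $P$ be the conditional probability of $\max_{k\ge2}Q_k(t)\le b$. Round $t$ is counted with conditional probability $(1-p)P$, while $A_t=1$ has conditional probability at least $pP$. At most one round has $n_1(t-1)=n$ and $A_t=1$. Summing over $t$ gives $\E[U_n(b);E']\le\E[(1-p)/p;E']$ for every event $E'$ of the stated kind. Use this for $E'=E\cap\{(1-p)/p\le m\}$, and use the bound $m$ on $E\setminus E'$.
\end{proof}

\subsection{Expected Sample Counts}
\begin{lemma}\label{lem:over}
Let the environment be dominated, let $b=\mu_k+D$ with $D>0$, and put $\eps\coloneqq\min\{D,1\}$.
\begin{enumerate}[(i)]
\item For $M\ge2C_0^2$, the expected number of rounds in $O_k(b)$ with $n_k(t-1)\ge2M\eps^{-2}\log T$ is at most $1+2\omega(M)\eps^{-2}\log T$. In particular $\E O_k(b)\le C\eps^{-2}\log T$, with $C$ independent of $b$.
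\item If the conditional variances of arm $k$ are at most $v_k>0$, then for fixed $b$, uniformly in the adversary,
\[
\E O_k(b)\le\frac{(2+o(1))\log T}{\log(1+D^2/v_k)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
At most one round in $O_k(b)$ has $n_k(t-1)=n$. By a union bound over $t$, such a round exists with probability at most $\E\min\{1,Tp_{k,n}(b)\}$. By \eqref{eq:offB} this is at most $\Pr(B_n(2\log T,\eps))+1/T$. Summing over $n\le T$ and using Lemma~\ref{lem:conc} proves (i).

For (ii), fix $\gamma>0$ and $0<\psi<\frac12\log(1+D^2/v_k)$. Chebyshev's inequality gives $u_n\to\mu_k$ in probability. By truncation and domination, the average of the first $n$ squares $\eta_i^2$ minus the average of their conditional means tends to $0$ in $L^1$. Both statements are uniform in the adversary. Since $S_n(u_n)\le S_n(\mu_k)\le C+\sum_i\eta_i^2$, it follows that $\Pr(Z_n^-(b)<n\psi)\to0$ uniformly. By Lemma~\ref{lem:tail}, $\E\min\{1,Tp_{k,n}(b)\}\le o(1)+T^{-\gamma}$ for all $n\ge(1+\gamma)\log T/\psi$. Use this for $n<2M\eps^{-2}\log T$, and (i) for larger $n$. We obtain
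\[
\frac{\E O_k(b)}{\log T}\le\frac{1+\gamma}\psi+\frac{2\omega(M)}{\eps^2}+o(1).
\]
Now let $M\to\infty$, $\gamma\to0$ and $\psi\uparrow\frac12\log(1+D^2/v_k)$.
\end{proof}

We next isolate the events on which the best arm can be neglected for a long time. In this lemma and in the proof of the Main Lemma, all statistics refer to arm $1$.

\begin{lemma}\label{lem:critical}
Let the environment be dominated and let $b<\mu_1$. There is $\delta>0$ such that the \emph{critical events}
\[
\cC_n\coloneqq\{Z_n^-(b)>\delta n,\ b-u_n<n^{0.9}\}
\]
have the following properties:
\begin{enumerate}[(i)]
\item $\Pr(\cC_n)\le Ce^{-2\delta n}$;
\item $S_n(b)\le C\kappa_n(b-u_n)^2\le Cn^3$ on $\cC_n$;
\item $\sum_{n\ge1}\E\bigl[(1-p_n(b))/p_n(b);\ \cC_n^{\,c}\bigr]\le C$.
\end{enumerate}
Both $\delta$ and $C$ can be chosen uniformly for $b$ in a compact subset of $(-\infty,\mu_1)$.
\end{lemma}
\begin{proof}
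Write $Z=Z_n^-(b)$, $p=p_n(b)$, $\eps=\mu_1-b$, $D=b-u_n$ and $v=S_n(u_n)/\kappa_n$. Take any positive $\delta\le\min\{1/2,e^{-9}\eps^2/\bar v\}$. For $z_0\le z\le\delta n$ the base in Lemma~\ref{lem:moderate} is at most $e^{-8}$. Separating two of its factors gives
\begin{equation}\label{eq:mod}
\Pr(Z\ge z)\le C(z/n)^2e^{-2z}.
\end{equation}
The choice $z=\delta n$ proves (i), with the finitely many $n<z_0/\delta$ absorbed in $C$. If $Z>\delta n$, then
\begin{equation}\label{eq:ratio}
D^2/v=e^{2Z/\nu_n}-1\ge\delta'\coloneqq2\delta/(1+2\alpha).
\end{equation}
Since $S_n(b)=\kappa_n(v+D^2)$, this proves (ii). For (iii) we divide $\cC_n^{\,c}$ into three cases.

\medskip\noindent\textbf{(Case $Z<z_0$)} By Lemma~\ref{lem:tail}, $(1-p)/p\le C\pi_n(\min\{\eps,1\})$. The expectations are summable by Lemma~\ref{lem:conc}.

\medskip\noindent\textbf{(Case $z_0\le Z\le\delta n$)} Divide the range into unit intervals. By Lemma~\ref{lem:tail} and \eqref{eq:mod}, the contribution is at most $Cn^{-2}\sum_{j\ge0}(z_0+j)^{5/2}e^{-j}\le Cn^{-2}$.

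\medskip\noindent\textbf{(Case $Z>\delta n$, $D\ge n^{0.9}$)} We use $1/p\le\pi\sqrt{\nu_n}e^Z$ and the bound
\begin{equation}\label{eq:crude}
e^Z\le(C\sqrt n\,D)^n .
\end{equation}
For $\lambda=\alpha=0$ this follows from $S_n(u_n)\ge2\beta$. For a proper prior, $S_n(u_n)\ge2\beta+\lambda(u_n-u_0)^2$ gives $S_n(b)/S_n(u_n)\le Cn$. This implies \eqref{eq:crude}, and it also shows that $Z$ is bounded for each $n$. We may therefore assume $n\ge\lambda$.

Consider the probability measure with mass $1/\kappa_n$ at each $b-x_i$ and mass $\lambda/\kappa_n$ at $b-u_0$. It has mean $D$ and variance at most $v$. As $b-x_i<-\eta_i$, Cantelli's inequality gives
\[
J\coloneqq\#\{i\le n:|\eta_i|>D/2\}\ge\frac{\kappa_nD^2}{4v+D^2}-\lambda .
\]
If $v\le D^2/36$, then $J\ge0.8n$. Together with $D\in[x,2x)$ this has probability at most $(5e\bar v/x^2)^{0.8n}$, by Lemma~\ref{lem:freedman}(ii). By \eqref{eq:crude}, the expectation of $e^Z$ on this event is at most $(C\sqrt n\,x^{-0.6})^n$. Summing over $x=2^jn^{0.9}$, $j\ge0$, gives at most $3(Cn^{-0.04})^n$.

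If $v>D^2/36$, then $e^Z\le37^{\nu_n/2}$. By \eqref{eq:ratio}, $J\ge cn$ for large $n$. Together with $D\ge n^{0.9}$ this has probability at most $(Cn^{-1.8})^{cn}$. Both contributions remain summable after multiplication by $\sqrt{\nu_n}$.

All constants above depend on $b$ only through upper and lower bounds on $\eps$.
\end{proof}

For the lower bound in Theorem~\ref{thm:exp}(i) we need to know that a bad start of the best arm can indeed trap the algorithm.

\begin{lemma}\label{lem:trap}
In an iid environment, for each $b<\mu_2$ there is $c>0$ such that for all $n\ge1$ and $T>K$,
\[
\Pr(n_1(T)\le n)\ge c\Pr\bigl(p_{1,n}(b)\le1/T\bigr).
\]
\end{lemma}
\begin{proof}
Condition on the infinite reward sequences of all arms. Put $p\coloneqq p_{1,n}(b)$ and $H_j\coloneqq\prod_{i\ge j}p_{2,i}(b)$. Every factor is positive, and $\sum_i(1-p_{2,i}(b))<\infty$ almost surely by Lemma~\ref{lem:conc}. Hence $0<H_1\le H_2\le\dots\le1$.

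Call round $t$ \emph{good} if $Q_1(t)\le b<\max_{k\ge2}Q_k(t)$. Arm $1$ is not played in a good round. If $n_1(t-1)=n$ and $n_2(t-1)=j$, we claim that
\[
\E\bigl[\one\{t\text{ is good}\}H_{n_2(t)}\mid\text{past}\bigr]\ge(1-p)H_j .
\]
To see this, condition also on $Q_3(t),\dots,Q_K(t)$. If one of them exceeds $b$, the round is good with probability $1-p$, and $H_{n_2(t)}\ge H_j$. Otherwise it is good with probability $(1-p)p_{2,j}(b)$. In that event arm $2$ is played, and $p_{2,j}(b)H_{j+1}=H_j$.

Iterate the claim from the first round $t\in(K,T]$ with $n_1(t-1)=n$. If there is no such round, then $n_1(T)\le n$ anyway. So the conditional probability of $n_1(T)\le n$ is at least $(1-p)^TH_1$. Finally, $H_1$ is independent of $p$ and $(1-1/T)^T\ge1/4$, so $c=\E H_1/4$ works.
\end{proof}

\subsection{Proof of the Main Lemma}
\begin{proof}
We may assume $\rho>0$, since $U(b)\le T$. By Lemmas~\ref{lem:AG} and~\ref{lem:critical}(iii),
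\begin{equation}\label{eq:U}
\E U(b)\le C+\sum_{n\le T}\E\bigl[\min\{T,1/p_n(b)\};\cC_n\bigr].
\end{equation}
By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:interp}
\min\{T,1/p_n(b)\}\le T^{1-\rho}p_n(b)^{-\rho}\le CT^{1-\rho}\sqrt n\,e^{\rho Z_n^-(b)} .
\end{equation}
In both parts of the lemma $|b-b_1|$ is bounded. On $\cC_n$ we therefore have $S_n(b_1)\le Cn^3$, by \eqref{eq:S} and Lemma~\ref{lem:critical}(ii). Since $S_n(u_n)\ge2\beta$, also $Z_n^-(b_1)\le C\nu_n\log(2n)$. Lemma~\ref{lem:grid} then gives
\begin{equation}\label{eq:poly}
\E\bigl[e^{\rho Z_n^-(b_1)};\cC_n\bigr]\le Cn^C .
\end{equation}

(i) On $\cC_n$, with $D=b-u_n\in(0,n^{0.9})$, we have $S_n(b_1)-S_n(b)\ge2\kappa_n(b_1-b)D$ and $S_n(b)\le C\kappa_nD^2$. Hence
\[
Z_n^-(b_1)-Z_n^-(b)\ge\frac{\nu_n}2\log\left(1+cn^{-0.9}\right)\ge cn^{0.1}.
\]
By \eqref{eq:interp} and \eqref{eq:poly}, the $n$th term of \eqref{eq:U} is at most $CT^{1-\rho}n^Ce^{-c\rho n^{0.1}}$. These terms sum to at most $CT^{1-\rho}$.

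(ii) For large $T$ the threshold $b=b_1+(\log T)^{-3}$ stays in a compact subset of $(-\infty,\mu_1)$, so the constants above do not depend on $T$. By Lemma~\ref{lem:critical}(i), the terms of \eqref{eq:U} with $n\ge\log^2T$ have a bounded sum. Furthermore,
\[
|Z_n'(q)|=\frac{\nu_n\kappa_n|q-u_n|}{S_n(u_n)+\kappa_n(q-u_n)^2}\le\frac{\nu_n}2\sqrt{\frac{\kappa_n}{2\beta}}\le Cn^{3/2}.
\]
Thus $Z_n^-(b)\le Z_n^-(b_1)+C$ for $n<\log^2T$. By \eqref{eq:interp} and \eqref{eq:poly}, these terms sum to at most $T^{1-\rho}(\log T)^C$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $\mu_k<b<\mu_1$. The Main Lemma with $b_1=\mu_1$ and $\rho=1$ gives $\E U(b)\le C$, uniformly over $\mathfrak E$. Insert this and Lemma~\ref{lem:over}(ii) into \eqref{eq:split}. Then let $T\to\infty$ and $b\uparrow\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(i)]
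For the upper bound use \eqref{eq:split} with $b=\mu_2+(\log T)^{-3}$. Lemma~\ref{lem:over}(i) gives $\E O_k(b)\le C\log^7T$ for $k\ge2$, and part (ii) of the Main Lemma with $b_1=\mu_2$ bounds $\E U(b)$.

The regret is at least $\Delta_2$, which settles the lower bound when $\rho=1$. Let $\rho<1$, and take $G$ as in \eqref{eq:dual} with $m_G<\mu_2$. Fix $b\in(m_G,\mu_2)$ and $0<\psi<\psi_b(G)$, and put $n\coloneqq\lceil\log T/\psi\rceil$. If the rewards of arm $1$ were drawn from $G$, the law of large numbers would give
\[
\frac{Z_n^-(b)}n\to\psi_b(G),\qquad\frac1n\sum_{i\le n}\log\frac{dG}{dF_1}(x_i)\to\KL(G\|F_1).
\]
A change of measure therefore shows that, under $F_1$,
\[
\Pr(Z_n^-(b)\ge n\psi)\ge e^{-n(\KL(G\|F_1)+o(1))}.
\]
On this event $p_{1,n}(b)\le1/T$, by Lemma~\ref{lem:tail}. Lemma~\ref{lem:trap} yields
\[
\Regret(T,\theta)\ge\Delta_2(T-n)\Pr(n_1(T)\le n)\ge T^{1-\KL(G\|F_1)/\psi-o(1)} .
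\]
Let $\psi\uparrow\psi_b(G)$ and $b\uparrow\mu_2$, and optimize over $G$ using \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(ii)]
Choose $b'\in(\mu_2,b_1)$ and $b\in(b',\mu_1)$. Put $\eps\coloneqq\min\{1,b'-\mu_k\}$ and $m\coloneqq2M\eps^{-2}\log T$. We divide the plays of arm $k$ after round $K$ into four groups.
\begin{enumerate}[(a)]
\item Those with $Q_k(t)>b$ are bounded by Lemma~\ref{lem:over}(ii). If $v_k=0$, we apply that lemma with an arbitrarily small positive variance bound.
\item Those with $Q_k(t)\le b'$ are counted by $U(b')$, whose expectation is bounded by the Main Lemma.
\item Those with $Q_k(t)\in(b',b]$ and $n_k(t-1)\ge m$ have expected number at most $1+2\omega(M)\eps^{-2}\log T$, by Lemma~\ref{lem:over}(i).
\item The others number at most $\min\{m,U(b)\}$. By Lemmas~\ref{lem:AG} and~\ref{lem:critical}(iii), the expectation is at most $C+\sum_n\E[\min\{m,1/p_{1,n}(b)\};\cC_n]$. This is $o(m)$ by dominated convergence, because $\sum_n\Pr(\cC_n)<\infty$ and $p_{1,n}(b)>0$.
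\end{enumerate}
Letting $T\to\infty$, then $M\to\infty$, and then $b\uparrow\mu_1$ proves the upper bound in \eqref{eq:const}.

For the lower bound we may assume $v_k>0$. Fix $b>\mu_1$ and $\gamma\in(0,1)$, and now put $m\coloneqq(1-\gamma)\log T/\psi_b(F_k)$. For arm $k$ we have $Z_n^-(b)/n\to\psi_b(F_k)$ almost surely. By Lemma~\ref{lem:tail}, the event
\[
E_T\coloneqq\Bigl\{\min_{n\le m}p_{k,n}(b)\ge T^{-1+\gamma/2}\Bigr\}
\]
has probability tending to $1$. Every round with $Q_k(t)>b$ is counted in $\sum_jO_j(b)$. Conditioning on the reward sequences and using Lemma~\ref{lem:over}(i), we get
\[
(T-K)\,T^{-1+\gamma/2}\Pr\bigl(E_T,\ n_k(T)\le m\bigr)\le\sum_{j=1}^K\E O_j(b)\le C\log T .
\]
Hence $\Pr(n_k(T)\le m)\to0$. Let $\gamma\to0$ and $b\downarrow\mu_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first statement is Theorem~\ref{thm:exp}(ii) with $b_1=\mu_1$. If the envelope condition fails, then $\E L_{r,s}(\eta)>1$ for some $r,s$. By continuity $\E L_{r,s}(\eta+\Delta_2)>1$ for all small $\Delta_2$. Thus $\rho(F_1,\mu_2)<1$, and Theorem~\ref{thm:exp}(i) applies.
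\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
In this proof all constants are absolute. Put $\ell\coloneqq\log(3T(1+V))$, and let $V_k$ be the sum of $\sigma_t^2$ over the plays of arm $k$. Let $\Omega$ be the event that for all $t\le T$, $k$ and $n$,
\[
|\eta_t|\le\sigma_t\sqrt{6\ell},\qquad
\Bigl|\sum_{i\le n}\eta_{k,i}\Bigr|\le\sqrt{12\ell(1+V_k)},\qquad
Z_{n_k(t-1)}(Q_k(t))\le3\ell\quad(t>K),
\]
where $\eta_{k,i}$ and $Z$ refer to arm $k$. Each of the three requirements fails with probability at most $1/T$. For the first use the Gaussian tail bound, and for the third use Lemma~\ref{lem:tail}. For the second, the Gaussian exponential supermartingale shows that a partial sum exceeds $\sqrt{6\ell2^j}$ in modulus, while the accumulated variance is at most $2^j$, with probability at most $2e^{-3\ell}$. Take a union over $k$ and $0\le j\le\lceil\log_2(1+V)\rceil$. So the complement of $\Omega$ contributes at most $3\Delta_K$ to the regret.

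On $\Omega$, Lemma~\ref{lem:width} gives
\begin{equation}\label{eq:dev}
|Q_k(t)-\mu_k|\le\frac{C\ell\sqrt{1+V_k}}{n}\qquad\text{whenever }n=n_k(t-1)\ge6\ell .
\end{equation}
Rounds in which the chosen arm has fewer than $6\ell$ observations cost at most $7\ell K\Delta_K$ in total. In every other round we use
\[
\Delta_{A_t}\le|Q_{A_t}(t)-\mu_{A_t}|+\min\Bigl\{\Delta_K,\ \bigl(\mu_1-\max_kQ_k(t)\bigr)^+\Bigr\}.
\]
By \eqref{eq:dev}, the first terms sum to at most $C\ell^2\sum_k\sqrt{1+V_k}\le C\ell^2(K+\sqrt{KV})$ on $\Omega$. By \eqref{eq:dev} for arm $1$, the second terms sum to at most
\begin{equation}\label{eq:second}
\Delta_K\sum_{n<6\ell}U_n(\mu_1)+C\ell\sqrt{1+V}\sum_{6\ell\le n\le T}\frac{U_n(\mu_1)}n .
\end{equation}
On $\Omega$ we have $S_n(\mu_1)\le R\coloneqq2+6\ell V$ for arm $1$. By Lemma~\ref{lem:AG},
\[
\E[U_n(\mu_1);\Omega]\le e_n\coloneqq\E\bigl[\min\{T,1/p_{1,n}(\mu_1)\};\ S_n(\mu_1)\le R\bigr].
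\]
We estimate $e_n$ by Lemma~\ref{lem:tail} and by Lemma~\ref{lem:grid} with $\rho=1$ and $b=\mu_1$, noting that $\log(nR)\le C\ell$. Write $Z=Z_n^-(\mu_1)$.

If $n\ge6\ell$, the part $Z\le3\ell$ contributes at most $C\ell^3$. Dividing the rest into unit intervals bounds its contribution by
\[
CT\ell\sum_{j\ge0}(3\ell+j+1)^{3/2}e^{-5(3\ell+j)/6}\le C .
\]
If $n<6\ell$, then $S_n(\mu_1)\le R$ implies $Z\le z\coloneqq1+\frac n2\log(R/2)\le C\ell^2$. Since $e^{z/n}\le e\sqrt R$, we get $e_n\le C\sqrt n\,\ell^3\sqrt R\,\ell\le C\ell^5\sqrt{1+V}$.

The expectation of \eqref{eq:second} on $\Omega$ is therefore at most $C(1+\Delta_K)\ell^6\sqrt{1+V}$. Adding the contributions completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}
Learning the variance protects TS against much more than a wrong variance. It handles all Gaussian scale mixtures of finite variance, and adversarial changes of the noise level, with no loss in the leading constant. It does not handle right-skewed or discrete rewards. There a run of low rewards also has a small sample variance, so the posterior becomes most confident when it is wrong. By Theorem~\ref{thm:exp}, no choice of the normal-gamma hyperparameters changes the resulting exponent. This regret comes from rare events, so it need not be visible in simulations with moderate horizons.

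Some questions remain. In the borderline case where $\rho(F_1,\mu_2)=1$ but $\rho(F_1,b)<1$ for all $b>\mu_2$, we prove only a polylogarithmic bound. We have not optimized the logarithmic factor in Theorem~\ref{thm:budget}, and we have not treated infinite variance. Finally, our arms have separate parameters and fixed contexts. It would be interesting to find the analogue of the envelope condition when one regression model is shared across contexts.

\appendix
\section{Additional Facts and Inequalities}
We use two standard martingale inequalities; compare \citet{Freedman}.

\begin{lemma}\label{lem:freedman}
Let $Y_1,\dots,Y_n$ be adapted to a filtration, let $\E_i$ denote expectation given the past of $Y_i$, and let $x,y,v>0$.
\begin{enumerate}[(i)]
\item If $Y_i\le y$, $\E_iY_i\le0$ and $\E_iY_i^2\le v$, then $\Pr(\sum_iY_i\ge x)\le\bigl(env/(xy)\bigr)^{x/y}$.
\item If $0\le Y_i\le y$ and $\E_iY_i\le v$, then $\Pr(\sum_iY_i\ge x)\le(env/x)^{x/y}$.
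\end{enumerate}
\end{lemma}
\begin{proof}
Let $h>0$. In (i), the function $(e^u-1-u)/u^2$ is increasing, so $\E_ie^{hY_i}\le\exp(ve^{hy}/y^2)$. In (ii), convexity gives $\E_ie^{hY_i}\le\exp(ve^{hy}/y)$. Apply Markov's inequality to $\exp(h\sum_iY_i)$, with $e^{hy}=xy/(nv)$ in (i) and $e^{hy}=x/(nv)$ in (ii). If the prescribed value of $e^{hy}$ is at most $1$, the claim is trivial.
\end{proof}

\end{document}
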